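# Generic Identification of Reduced Multivariate Varying-Coefficient Models with Unobserved Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced multivariate varying-coefficient model of He, Lian, Ma and Huang (2017) describes the effects of $s$ genetic covariates on $q$ traits through $r$ unknown principal functions of an environmental index. We ask whether it can be recovered when the covariates are never observed. Assume that $2\le r\le q$, that the covariances of the covariates and errors do not depend on the index, and that the principal functions satisfy a nondegeneracy condition. For generic loadings, and among models with the same $r$ and $s$, the conditional covariance of the traits determines the error covariance and the coefficient functions, up to one constant linear recoding of the covariates. This holds if $s\le q+r-2$, and also if $s\le(1-o(1))\,q\{r-\sqrt{r(r-1)/2}\}$ as $q\to\infty$. The latter threshold is sharp to first order, uniformly in $r$. In fixed dimensions, under smoothness and moment conditions, a minimum distance estimator attains the usual nonparametric rate. The main step is an asymptotically sharp uniqueness theorem for sums of squares of generic bilinear forms.

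**Keywords:** Covariance regression; Gene–environment interaction; Sums of squares

## 1 Introduction

A basic summary of gene–environment interaction is the covariance between the genetic values that one individual would have in two different environments (Falconer, 1952). Each person is usually seen in only one environment, so this covariance is estimated from relatives or from measured genotypes. We show that a structure introduced for dimension reduction can make both unnecessary.

Let $\mathbf Y\in\mathbb R^q$ contain the traits, $T\in[0,1]$ be the environmental index, and $\mathbf X\in\mathbb R^s$ contain the relevant genetic covariates. The multivariate varying-coefficient model (MVCM) is
$$\mathbf Y=\boldsymbol\mu(T)+\mathbf F(T)\mathbf X+\mathbf E. \tag{1}$$
He et al. (2017) proposed the reduced MVCM, in which
$$\mathbf F(t)=\{\mathbf D_1\boldsymbol\beta(t),\ldots,\mathbf D_s\boldsymbol\beta(t)\}. \tag{2}$$
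Here the $\mathbf D_j$ are $q\times r$ loading matrices and $\boldsymbol\beta$ is a vector of $r$ unknown orthonormal principal functions. Jiang et al. (2013) studied the single-response version. Both papers observe $\mathbf X$.

Suppose instead that only $(\mathbf Y,T)$ is recorded. If $\mathbf X$ is standardized and uncorrelated with $\mathbf E$, and their covariances do not vary with $T$, the data reveal
$$\mathbf V(t)=\operatorname{Cov}(\mathbf Y\mid T=t)=\boldsymbol\Psi+\mathbf F(t)\mathbf F(t)^{\mathrm T}, \tag{3}$$
where $\boldsymbol\Psi$ is the unrestricted error covariance. The cross-environment genetic covariance is $\mathbf G(t,t')=\mathbf F(t)\mathbf F(t')^{\mathrm T}$. In the full model (1), $\mathbf V$ does not determine $\mathbf G$, since $\mathbf F(t)$ can be rotated differently at each $t$. Does the reduction (2) remove this ambiguity, and for how many covariates?

For $2\le r\le q$, nondegenerate $\boldsymbol\beta$ and generic loadings, it does so up to
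$$s\sim q\Big\{r-\sqrt{r(r-1)/2}\Big\}\qquad(q\to\infty), \tag{4}$$
and no further. The threshold is about $q$, $1.27q$ and $1.55q$ for $r=2,3,4$, and about $0.29qr$ for large $r$. Thus the unobserved covariates can outnumber the traits.

The problem is connected with several statistical models.

- Factor models with varying loadings (Su and Wang, 2017; Pelger and Xiong, 2022) have far fewer factors than responses. Their loadings are recovered up to a varying rotation unless further restrictions are imposed (Cheung, 2024).
- The functional data methods of Descary and Panaretos (2019) and Delaigle et al. (2021) extend a covariance from a region near its diagonal. Equation (3) supplies only the diagonal, shifted by an unknown matrix.
- With $\boldsymbol\beta$ known, (3) is the covariance regression model of Hoff and Niu (2012), who check identifiability for one term. We know of no earlier threshold for several terms.

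The bound (4) plays the role that the Ledermann bound plays in factor analysis (Bekker and ten Berge, 1997).

Algebraically, we must decide when a sum of $s$ squares of bilinear forms has only one representation up to rotation. The case $r=2$ belongs to the theory of Blekherman et al. (2019). For forms in one set of variables, Ferguson et al. (2024) treat few squares, and Ottaviani and Turatti (2025) give sufficient criteria and treat ternary forms. Our problem reduces to the linear independence of the $2\times2$ minors on a generic subspace of matrices. Johnston et al. (2023) and Dastidar et al. (2025) study the opposite regime, in which the minors span all quadrics. Standard commutative algebra reaches $s=q+r-2$. Our main contribution is to go from there to (4).

Section 2 states the results, Section 3 illustrates the bounds, and Section 4 concludes. The proofs are in the Appendices.

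## 2 Method

### 2.1 Covariance Equations

Stack the rows of $\mathbf D_j$ into $\mathbf b_j\in\mathbb R^{qr}$ and put $\mathbf B=(\mathbf b_1,\ldots,\mathbf b_s)$. Partition $\mathbf B\mathbf B^{\mathrm T}$ into $r\times r$ blocks. Then
$$G_{ii'}(t,t')=\boldsymbol\beta(t)^{\mathrm T}(\mathbf B\mathbf B^{\mathrm T})_{ii'}\boldsymbol\beta(t').$$
At $t=t'$ only the symmetric part of each block is seen. The unseen directions form the space
$$\mathcal N=\{\mathbf Q=\mathbf Q^{\mathrm T}:\text{ every }r\times r\text{ block of }\mathbf Q\text{ is skew-symmetric}\},$$
of dimension $\binom q2\binom r2$. Symmetric matrices of rank $s$ have codimension $\binom{qr-s+1}{2}$. Equating these two numbers gives
$$s^*(q,r)=qr+\tfrac12-\sqrt{\tfrac14+\tfrac12q(q-1)r(r-1)}.$$
With $\lambda_r=\sqrt{r(r-1)/2}$ and $q,r\ge2$, we have
$$qr/4\le q(r-\lambda_r)\le s^*(q,r)\le q(r-\lambda_r)+r. \tag{5}$$

A property is *generic* if it holds outside a proper algebraic subset, and hence for almost every real parameter. Write $\mathbf u\odot\mathbf v=\mathbf u\mathbf v^{\mathrm T}+\mathbf v\mathbf u^{\mathrm T}$. For a subspace $S\subset\mathbb C^{qr}$, let
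$$\mathcal T(S)=\operatorname{span}\{\mathbf u\odot\mathbf v:\mathbf u\in S,\ \mathbf v\in\mathbb C^{qr}\}.$$
Call $(q,r,s)$ *regular* if $\mathcal N\cap\mathcal T(S)=\{0\}$ over $\mathbb C$ for generic $S$ of dimension $s+1$.

**Theorem 1** *Let $2\le r\le q$. The triple $(q,r,s)$ is regular in each of the following cases:*

*i. $s\le q+r-2$;*

*ii. $s+1\le qr-\lceil\lambda_r\rceil\{q+4\sqrt{q\log(qr)}\}$;*

*iii. $s\le(1-\varepsilon)s^*(q,r)$ and $q\ge q_0(\varepsilon)$, where $\varepsilon\in(0,1)$ is arbitrary and $q_0$ depends only on $\varepsilon$.*

The proof is given in Appendix A.

### 2.2 Identification Analysis

We use the following conditions.

(C1) $T$ has a density on $[0,1]$ that lies between two positive constants.

(C2) Given $T$, the vectors $\mathbf X$ and $\mathbf E$ are uncorrelated. Their conditional covariances $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ do not depend on $T$, and $\boldsymbol\Sigma$ is nonsingular.

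(C3) $\boldsymbol\beta$ is continuous and never equals the zero vector. No nonzero even polynomial of degree at most four vanishes on the curve $\boldsymbol\beta([0,1])$.

We absorb $\boldsymbol\Sigma^{1/2}$ into the loadings, so that (3) holds. For $r\ge2$, (C3) defines an open dense set of continuous curves. It holds, for example, for any basis of the span of $e^{\omega_1t},\ldots,e^{\omega_rt}$ with rationally independent $\omega_\nu$. It excludes spans containing the constant function, which Corollary 1 addresses.

**Definition 1** *The model is identified if every triple $(\boldsymbol\beta',\mathbf B',\boldsymbol\Psi')$ of the same dimensions, with $\boldsymbol\beta'$ continuous, that gives the same function $\mathbf V$ satisfies $\boldsymbol\Psi'=\boldsymbol\Psi$ and $\mathbf F'(t)=\mathbf F(t)\mathbf O$ for one constant orthogonal matrix $\mathbf O$.*

The competing triple need not be generic or satisfy (C3). In particular, models with smaller $r$ or $s$ are among the competitors.

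**Theorem 2** *Assume* (C1)–(C3) *and $2\le r\le q$.*

*i. If $(q,r,s)$ is regular, the model is identified for generic $\mathbf B$.*

*ii. If $s>s^*(q,r)$, then for generic $\mathbf B$ a continuum of different functions $\mathbf G$ give the same $\mathbf V$, even when $\boldsymbol\beta$ and $\boldsymbol\Psi$ are known.*

Theorems 1 and 2 together give the threshold (4). In case (i), $\mathbf V$ determines $\mathbf G$ and the genetic share of each trait's variance in each environment. In case (ii), if $\mathbf X$ and $\mathbf E$ are centered and jointly Gaussian given $T$, the competing models give the same law of $(\mathbf Y,T)$.

**Remark 1** The requirement $r\ge2$ is necessary. If $\mathbf F=\beta\mathbf D$ with scalar $\beta$ and $\boldsymbol\Psi$ is positive definite, then $\sqrt{\beta^2+c}$ and $\boldsymbol\Psi-c\mathbf D\mathbf D^{\mathrm T}$ give the same $\mathbf V$ for all small $c>0$.

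**Corollary 1** *Assume* (C1) *and* (C2)*. Add a constant $q\times s$ matrix $\mathbf C$ of main effects to* (2)*, in both the true and the competing models. Let $(q,r,s)$ be regular, with $2\le r<q$. If $\boldsymbol\beta$ is continuous and no nonzero polynomial of degree at most four vanishes on its curve, the model is identified for generic $(\mathbf C,\mathbf B)$. If $\boldsymbol\beta$ is known, degree two suffices in place of four.*

The last statement gives generic identification of the Hoff–Niu model with $s$ terms, an intercept and $r$ regressors.

### 2.3 Asymptotic Analysis

Suppose we observe $n$ independent copies of $(\mathbf Y,T)$. We add one condition.

(C4) The functions $\boldsymbol\beta$ and $\mathbf m(t)=\mathbb E(\mathbf Y\mid T=t)$ are Hölder of order $d>1/2$, and $\mathbb E(\|\mathbf Y\|^4\mid T)$ is bounded.

Regress $\mathbf Y$ and $\mathbf Y\mathbf Y^{\mathrm T}$ on $K\asymp n^{1/(2d+1)}$ B-splines with equally spaced knots and order at least $d$. Call the fits $\widehat{\mathbf m}$ and $\widehat{\mathbf M}$. Truncate $\widehat{\mathbf m}$ at a fixed bound for $\mathbf m$, and set $\widehat{\mathbf V}=\widehat{\mathbf M}-\widehat{\mathbf m}\widehat{\mathbf m}^{\mathrm T}$.

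Let $\Theta$ be the product of a closed Hölder ball for $\boldsymbol\beta$ and a compact set for $(\mathbf B,\boldsymbol\Psi)$, and suppose that it contains the truth. Define $(\widehat{\mathbf F},\widehat{\boldsymbol\Psi})$ by minimizing the $L_2$ distance between $\widehat{\mathbf V}$ and (3) over $\Theta$.

**Theorem 3** *Assume* (C1)–(C4)*. Fix a regular triple with $2\le r\le q$ and a generic $\mathbf B$. Then*
$$\min_{\mathbf O^{\mathrm T}\mathbf O=\mathbf I}\|\widehat{\mathbf F}\mathbf O-\mathbf F\|_{L_2}^2+\|\widehat{\boldsymbol\Psi}-\boldsymbol\Psi\|^2=O_p\big(n^{-2d/(2d+1)}\big).$$

This is the rate that He et al. (2017) obtain in fixed dimensions with observed genotypes. The implied constant here depends on the true parameter.

## 3 Dimensions of the Framingham Heart Study

The analysis of He et al. (2017) has $q=15$ traits and selects nine SNPs. For this $q$, our bounds are as follows.

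| $r$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Generically identified for $s\le$ | 15 | 16 | 17 | 18 |
| Generically not identified for $s\ge$ | 17 | 21 | 26 | 30 |

A generic model of that size satisfying (C1)–(C3) is therefore determined by the traits and the environment alone. This comparison concerns dimensions only. We have not reanalyzed the data or checked the conditions on them.

## 4 Conclusion

Shared principal functions can identify a varying-coefficient model whose covariates are unobserved. Under (C1)–(C3) and for generic loadings, the number of covariates that second moments can accommodate is given to first order by (4).

Several limits remain. We have not located the exact integer threshold within a window of width $o(qr)$ below $s^*$. Identification is relative to the stated $r$ and $s$. Condition (C2) is substantive, since changes in the error covariance would be attributed to interaction. Finally, the estimator solves a nonconvex problem, for which we give no computational guarantee.

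## Appendix A: Proof of Theorem 1

All spaces in this appendix are complex. Let $A=(A_1,\ldots,A_N)$ be a tuple of $k\times r$ blocks. For a subspace $Z\subset\mathbb C^k$, define
$$\mathcal P_A(Z)=\Big\{(P_1,\ldots,P_N):P_i=-P_i^{\mathrm T}\in\mathbb C^{r\times r},\ \operatorname{col}\Big(\sum_iA_iP_i\Big)\subset Z\Big\}.$$
Call $A$ *$y$-good* if $\dim\mathcal P_A(Z)\le y\dim Z$ for every $Z$.

Goodness is Zariski open, because the violating pairs $(A,Z)$ form a closed set and Grassmannians are projective. It is preserved by deleting blocks, by adding rows, and by a common change of basis $A_i\mapsto A_ig$. It is also preserved by direct sums: intersect $Z$ with the first summand and project it onto the second.

For rational $x>0$, call $(r,x)$ *balanced* if some tuple with $k=xN$ is $\binom r2/x$-good.

**Lemma A.1** *If $r\ge2$ and $x\in[r/2,r-1]$ is rational, then $(r,x)$ is balanced. For integer $x$ one can take $N=2$.*

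We prove this lemma last. For a $k\times qr$ matrix $A=(A_1,\ldots,A_q)$, put
$$J(A)=\{Q\in\mathcal N:AQA^{\mathrm T}=0\}.$$
Let $h(q,k)$ be the generic, and therefore minimal, dimension of $J(A)$. If $A$ has full row rank, then $J(A)=\mathcal N\cap\mathcal T(\ker A)$. Regularity thus means $h(q,qr-s-1)=0$.

**Lemma A.2** *Let $x\ge r/2$. Suppose that an $x$-good tuple exists with $N\ge2$ blocks and $xN$ rows, and put $\bar q=q+N-2$. Then $h(q,k)=0$ whenever*
$$k\ge x\{\bar q+4\sqrt{\bar q\log(qr)}\}.$$

*Proof.* We compare the effects of deleting one row and one block, in the spirit of the cavity method. Let $q\ge2$ and $k\ge x\bar q$. Take $A$ generic, and let $Z$ be the sum of the column spaces of $AQ$ over $Q\in J(A)$.

At a point of maximal rank of a smooth family of linear maps, each derivative sends the kernel into the image. This follows by extending a kernel vector to a local section of the kernel and differentiating. Apply this to $Q\mapsto AQA^{\mathrm T}$ in the direction $\dot A=e_k\xi^{\mathrm T}$. It shows that the image contains $e_k\odot AQ\xi$ for all $Q\in J(A)$ and all $\xi$. The image therefore contains $e_k\odot Z$, which has dimension $\dim Z$. Deleting the last row and column annihilates this space. Since $A$ without its last row is also generic,
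$$h(q,k-1)\ge h(q,k)+\dim Z. \tag{A.1}$$

Next let $A^-=(A_1,\ldots,A_{q-1})$. A direct sum of $\lceil(q-1)/N\rceil$ copies of the given tuple has at most $x\bar q$ rows, so the generic tuple $A^-$ is $x$-good. Diagonal blocks of elements of $\mathcal N$ vanish. Hence $Q\mapsto(Q_{1q},\ldots,Q_{q-1,q})$ maps $J(A)$ into $\mathcal P_{A^-}(Z)$, with kernel $J(A^-)$. It follows that
$$h(q,k)\le h(q-1,k)+x\dim Z. \tag{A.2}$$
Eliminating $\dim Z$ gives
$$(1+x)h(q,k)\le h(q-1,k)+x\,h(q,k-1). \tag{A.3}$$

Now fix $q$, put $M=\binom q2\binom r2$, and let $0<\delta<1$. We claim that, for $1\le j\le q$ and $k\ge0$,
$$h(j,k)\le M(1-\delta)^{-(j+N-2)}(1+\delta/x)^{-k}. \tag{A.4}$$
For $j=1$ the left side is zero. For $k<x(j+N-2)$ the right side is at least $M$, because $(1+\delta/x)^x\le(1-\delta)^{-1}$. In all other cases (A.3) applies, and the right side of (A.4) satisfies it with equality. Induction on $j+k$ proves the claim.

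Let $\eta=4\sqrt{\log(qr)/\bar q}$ and $k\ge x\bar q(1+\eta)$. If $\eta>1$, then $k\ge qr$, so a generic $A$ is injective and $h(q,k)=0$. Otherwise take $\delta=\eta/3$. Since $(1+\delta/x)^x\ge1+\delta$,
$$h(q,k)\le M\exp\big[-\bar q\{\log(1-\delta^2)+\eta\log(1+\delta)\}\big]\le Me^{-\bar q\eta^2/8}=\frac{M}{(qr)^2}<1.$$
As $h(q,k)$ is an integer, it is zero. ∎

*Proof of Theorem 1.* For (i), identify $\mathbb C^{qr}$ with the bilinear forms in $q$ and $r$ variables. The ring they generate is Cohen–Macaulay of dimension $q+r-1$ (Hochster and Eagon, 1971), and $\mathcal N$ is its space of quadratic relations. Generic forms $b_1,\ldots,b_{s+1}$ are therefore a regular sequence and have only Koszul relations. If $Q=\sum_j b_j\odot v_j\in\mathcal N$, then $v_j=\sum_lc_{jl}b_l$ with $(c_{jl})$ skew-symmetric. Hence $Q=0$.

For (ii) and (iii), note that $r/2\le\lambda_r\le r-1$. For rational $x\in[\lambda_r,r-1]$, Lemma A.1 gives an $x$-good tuple, since $\binom r2/x\le x$. Lemma A.2 with $x=\lceil\lambda_r\rceil$ and $N=2$ gives (ii).

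For (iii), keep this choice when $r\ge8/\varepsilon$. For each of the finitely many smaller $r$, choose $x$ with $x-\lambda_r\le\varepsilon/4$. Then $N$ is bounded in terms of $\varepsilon$. By (5), the range of $s$ covered by Lemma A.2 falls short of $s^*$ by at most
$$q(x-\lambda_r)+O_\varepsilon(r\sqrt{q\log q})\le\{\varepsilon/2+o(1)\}s^*,$$
uniformly in $r\le q$. ∎

*Proof of Lemma A.1.* We use two standard devices.

First, suppose the nonzero entries of a matrix are distinct indeterminates up to sign. Its generic rank is the size of a largest matching (Edmonds, 1967). The rank is therefore at least the total weight of any *fractional matching*, meaning nonnegative weights on these entries with row and column sums at most one.

Second, scaling the coordinates by distinct powers of $t$ and letting $t\to0$ takes any subspace to a coordinate subspace. Kernel dimensions can only increase in the limit. Huizenga (2013) uses related monomial constructions for Steiner bundles, and Step 1 is close to his results.

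*Step 1: an auxiliary bound.* Let $1\le x\le r-1$ and $k=xN$. We show that a generic $A$ has the following property: for every $Z$, a generic $\sigma\in\mathbb C^r$ satisfies
$$\dim\Big\{v\in\mathbb C^N:\sum_iv_iA_i\sigma\in Z\Big\}\le\frac{\dim Z}{x}. \tag{A.5}$$
This property is open for the same reason as goodness, so one example suffices.

Number blocks, rows and columns from zero. Let column $c$ of $A_i$ be a generic multiple of $e_{\lfloor ix\rfloor+c}$, or zero if that row does not exist. For $\sigma=(1,t,\ldots,t^{r-1})$, the matrix with columns $A_i\sigma$ is
$$U(t)=\operatorname{diag}(t^j)\,U(1)\operatorname{diag}(t^{-\lfloor ix\rfloor}).$$
By the second device, it suffices to treat $U(1)$ and coordinate subspaces $Z$. Give entry $(j,i)$ the weight $|[ix,(i+1)x]\cap[j,j+1]|/x$. Since $x\le r-1$, the weights lie on nonzero entries. Each column has total weight one and each row has total weight $1/x$. The rows outside $Z$ thus have rank at least $N-\dim Z/x$, which proves (A.5).

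*Step 2: if $(r+1)/2\le x\le r-1$ and $(r-1,x-1)$ is balanced, then $(r,x)$ is balanced with the same $N$.*

Put $y'=\binom{r-1}2/(x-1)$, so that $y'\le r-1$. Take $A$ generic and fix any $Z$. Let $U$ be the span of the last columns of the blocks, and let $\bar A$ consist of their first $r-1$ columns modulo $U$. After a generic change of basis in $\mathbb C^r$, we have $\dim U=N$ and $\bar A$ is $y'$-good. By Step 1 we also have $u:=\dim(Z\cap U)\le z/x$, where $z=\dim Z$.

For $P\in\mathcal P_A(Z)$, the leading $(r-1)\times(r-1)$ submatrices form an element of $\mathcal P_{\bar A}((Z+U)/U)$. If they vanish, the first $r-1$ columns of $\sum_i A_iP_i$ lie in $Z\cap U$ and determine $P$. Therefore
$$\dim\mathcal P_A(Z)\le y'(z-u)+(r-1)u\le\frac{y'(x-1)+r-1}{x}\,z=\binom r2\frac zx.$$

*Step 3: if $(r,x)$ is balanced and $xy=\binom r2$, then $(r,y)$ is balanced.*

We use the following consequence of King (1994) and Derksen and Weyman (2000). Let $M_1,\ldots,M_r:W_1\to W_2$ be linear maps. Suppose that $\dim W_1'/\dim W_1\le\dim W_2'/\dim W_2$ whenever $M_cW_1'\subset W_2'$ for all $c$. Then there are matrices $L_c$, of a common positive size $k'\times N'$, such that $\sum_cM_c\otimes L_c$ is bijective.

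Let $A$ be $y$-good with $k=xN$, and let $M_c(P)$ be column $c$ of $\sum_i A_iP_i$. Goodness is exactly the hypothesis above, and bijectivity forces $k'=yN'$. Let column $c$ of $A'_l$ be column $l$ of $L_c$. The bijection is then
$$(Q_{il})\mapsto\sum_{i,l}A_iQ_{il}A_l'^{\mathrm T},$$
defined on arrays of skew-symmetric matrices. If $(Q_{il})_l\in\mathcal P_{A'}(Z')$ for every $i$, all rows of the image lie in $Z'$. Thus $N\dim\mathcal P_{A'}(Z')\le k\dim Z'$, and $A'$ is $x$-good.

*Step 4: $(3,x)$ is balanced for rational $x\in[5/3,2]$, and $(4,x)$ for rational $x\in[12/5,5/2]$.*

Put $y=\binom r2/x$ and $\phi=r-1-x$. Choose $N$ with $xN$ an integer, and let $\theta_i$ be the fractional part of $ix$. Call block $i\in\{1,\ldots,N\}$ *short* if $\theta_{i-1}<\phi$, in which case $\theta_i=\theta_{i-1}+1-\phi$. Otherwise call it *long*, in which case $\theta_i=\theta_{i-1}-\phi$. There are $\phi N$ short blocks, and block 1 is short if $\phi>0$.

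Let column $c\in\{0,\ldots,r-1\}$ of $A_i$ be $\alpha_{ic}e_{(r-1)i+c}$, with generic $\alpha_{ic}$. Consecutive blocks share one row. Delete the last row of block $N$ and one middle row of each short block. For $r=4$, let the deleted position alternate between 1 and 2 along the short blocks. Exactly $xN$ rows remain.

Scaling row $j$ by $t^j$ amounts to rescaling the blocks and changing basis in $\mathbb C^r$. Hence only coordinate subspaces $Z$ need checking. In the matrix of $P\mapsto\sum_i A_iP_i$, the variable $(P_i)_{cc'}$ enters output $((r-1)i+c,\,c')$ with coefficient $\alpha_{ic}$. This matrix is block diagonal according to $(r-1)i+c+c'$, and no indeterminate repeats within a diagonal block. The matching bound therefore applies.

We give this entry a weight $\tau_i(c,c')\ge0$, with $\tau_i(c,c')+\tau_i(c',c)=1$ and no weight on deleted rows. For a fractional matching, it remains only to require
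$$\tau_i(r-1,c)+\tau_{i+1}(0,c)\le1\qquad(0<c<r-1). \tag{A.6}$$
Block $i$ will put total weight $y$ on each surviving middle row and $R_i=y\theta_i$ on its last row. Its remaining weight $y(1-\theta_{i-1})$ falls on its first row. Every surviving row then carries weight $y$, and the matching bound gives $\dim\mathcal P_A(Z)\le y\dim Z$.

We specify the weights of pairs that involve a middle position. The weight $\tau_i(r-1,0)$ is then chosen to bring the last row to $R_i$. The stated bounds on $R_i$ put it in $[0,1]$.

For $r=3$ we have $\phi\le1/3$ and $3/2\le y\le9/5$.

- In a short block, set $\tau_i(0,1)=\tau_i(2,1)=1$. Here $1\le3-y\le R_i<2$.
- In a long block, $R_i<3-y$. Set $\tau_i(2,1)=\rho$ and $\tau_i(0,1)=2-y-\rho$. If $\theta_i<\phi$, then $R_i<1$ and we take $\rho=0$. Otherwise take $\rho=\min(R_i,2-y)$.

Short blocks are never adjacent. A long block before a short one has $\tau_i(2,1)=0$. A long block after a short one has $\theta_i\ge1-2\phi\ge\phi$ and $R_i\ge6-3y\ge2-y$, so $\tau_i(0,1)=0$. Between two long blocks, both terms in (A.6) are at most $1/2$. Thus (A.6) holds.

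For $r=4$ we have $1/2\le\phi\le3/5$ and $12/5\le y\le5/2$. Long blocks are never adjacent. Write $\{e,f\}=\{1,2\}$.

- In a short block with position $e$ deleted, $1\le6-2y\le R_i<5-y$. Set $\tau_i(c,e)=1$ for $c\ne e$, $\tau_i(3,f)=\rho$ and $\tau_i(0,f)=3-y-\rho$. If $\theta_i<\phi$, then $R_i<2$ and we take $\rho=0$. Otherwise take $\rho=\min(R_i-1,3-y)$.
- In a long block whose predecessor has position $e$ deleted, $R_i<6-2y$. With $\rho=\min(R_i,5-2y)$, set
$$\tau_i(0,e)=\tau_i(3,f)=0,\quad\tau_i(3,e)=\rho,\quad\tau_i(0,f)=5-2y-\rho,\quad\tau_i(e,f)=y-2+\rho.$$

Where a long and a short block meet, the sum in (A.6) equals one at the deleted position and is at most $1/5+3/5$ at the other. Where two short blocks meet, the first has $\rho=0$. The second has $\theta_i\ge2(1-\phi)>\phi$ and $R_i\ge12-4y\ge4-y$, so its $\tau_i(0,f)$ is zero. Thus (A.6) holds again.

*Step 5: induction.* The map $x\mapsto\binom r2/x$ exchanges $[r/2,\lambda_r]$ and $[\lambda_r,r-1]$. By Step 3 it suffices to cover the latter interval. Step 4 does this for $r=3$. For $r=4$, Step 2 covers $[5/2,3]$ and Step 4 covers the rest. For $r\ge5$, Step 2 suffices, because $(r+1)/2\le\lambda_r$.

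Finally let $x$ be an integer, which includes the case $r=2$, and put $m=2(r-x)\le r$. Take $A_1=I_m$ and let $A_2$ be diagonal with distinct entries. Then $(P_1,P_2)\mapsto P_1+A_2P_2$ is a bijection onto the matrices with zero diagonal. Consequently
$$\dim\mathcal P_A(Z)=m\dim Z-|\operatorname{supp}Z|\le(m-1)\dim Z,$$
where $\operatorname{supp}Z$ is the set of coordinates not identically zero on $Z$. So $(m,m/2)$ is balanced with $N=2$. Applying Step 2 a total of $r-m$ times reaches $(r,x)$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

The next lemma uses the tangent space argument of Connelly (2005); see also Ottaviani and Turatti (2025). Using one extra summand to pass from local to global uniqueness parallels Casarotti and Mella (2023).

**Lemma B.1** *Let $(q,r,s)$ be regular, let $B$ be generic, and put $S=\operatorname{col}B$. Then $\mathcal N\cap\mathcal T(S)=\{0\}$. If $B'$ has $s$ columns and $B'B'^{\mathrm T}-BB^{\mathrm T}\in\mathcal N$, then $B'B'^{\mathrm T}=BB^{\mathrm T}$.*

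*Proof.* By regularity, there is $v\notin S$ with $\mathcal N\cap\mathcal T(S+\mathbb Cv)=\{0\}$. This gives the first claim.

Let $\Phi(B)=BB^{\mathrm T}$ modulo $\mathcal N$. By generic smoothness, the tangent space at $\Phi(B)$ to the closure of the image of $\Phi$ is $\mathcal T(S)$ modulo $\mathcal N$. Since $\Phi(B')=\Phi(B)$, this space contains the image of the derivative at $B'$.

Thus, for $u\in\operatorname{col}B'$, we can write $u\odot v=Q_1+Q_2$ with $Q_1\in\mathcal T(S)$ and $Q_2\in\mathcal N$. Then $Q_2\in\mathcal T(S+\mathbb Cv)$, so $Q_2=0$. Reducing $u\odot v=Q_1$ modulo $S$ gives $u\in S$. Therefore $B'B'^{\mathrm T}-BB^{\mathrm T}\in\mathcal N\cap\mathcal T(S)=\{0\}$. ∎

*Proof of Theorem 2.* For symmetric $H$, put $\mathcal M(H)=\sum_jD_jHD_j^{\mathrm T}$, so that $V=\Psi+\mathcal M(\beta\beta^{\mathrm T})$. The map $\mathcal M$ is generically injective, as one sees by taking $D_1$ of rank $r$ and the other loadings zero.

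Let a competing triple give the same $V$. The products $\beta_\nu\beta_\mu$ then lie in the span of 1 and the products $\beta'_\nu\beta'_\mu$. By (C3), the functions $1$ and $\beta_\nu\beta_\mu$, $\nu\le\mu$, are linearly independent. By dimension, the primed functions are also independent and have the same span. Hence $\beta'\beta'^{\mathrm T}=P(\beta)$, where the $P_{\nu\mu}$, $\nu\le\mu$, are linearly independent even polynomials of degree two.

By (C3), the $2\times2$ minors of $P$ vanish identically. In particular $P_{\nu\nu}P_{\mu\mu}=P_{\nu\mu}^2$ for $\mu\neq\nu$. If $P_{\nu\nu}$ were square-free, it would divide $P_{\nu\mu}$, contradicting independence. Since $P_{\nu\nu}$ is even and is nonnegative on the curve, it equals $p_\nu^2$ for a real linear form $p_\nu$. Choose signs so that $P_{1\nu}=p_1p_\nu$. The remaining minors give $P_{\nu\mu}=p_\nu p_\mu$.

It follows that $\beta'(t)=\pm L\beta(t)$ for an invertible matrix $L$. The sign is constant, because both curves are continuous and $\beta$ never vanishes. Absorbing $\pm L$ into the competing loadings, we may assume $\beta'=\beta$. Comparing coefficients now gives $\Psi'=\Psi$ and $B'B'^{\mathrm T}-BB^{\mathrm T}\in\mathcal N$. By Lemma B.1, $B'=BO$ for an orthogonal $O$. This proves (i).

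For (ii), first let $s^*<s\le qr$. The generic rank of the derivative of $B\mapsto BB^{\mathrm T}$ is $\binom{qr+1}2-\binom{qr-s+1}2$, which exceeds the dimension of the target of $\Phi$. By the constant rank theorem, the real fiber of $\Phi$ through a generic $B$ contains a curve along which $BB^{\mathrm T}$ varies. If $s>qr$, then $BB^{\mathrm T}$ is positive definite and we can add any small real element of $\mathcal N$. In both cases, distinct matrices $BB^{\mathrm T}$ give distinct functions $G$, because the $\beta_\nu$ are linearly independent. ∎

*Proof of Corollary 1.* Apply the span argument above to $(1,\beta)$, using $q\ge r+1$. It shows that $\beta'_\nu$ and $\beta_\nu'^2$ are both polynomials of degree at most two in $\beta$. The degree-four condition then makes $\beta'_\nu$ affine in $\beta$. We may thus assume $\beta'=\beta$, after which only the degree-two condition is used.

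Comparing quadratic terms and using Lemma B.1, we may rotate so that $B'=B$. Let $c_j$ be column $j$ of $C-C'$. Comparing linear terms gives $\sum_j(c_j\otimes w)\odot b_j\in\mathcal N$ for every $w\in\mathbb R^r$. By Lemma B.1 this sum is zero. As the $b_j$ are independent, $c_j\otimes w\in S$ for all $j$ and $w$.

If some $c_j\ne0$, choose $a$ not proportional to it. Then
$$(c_j\otimes e_1)\odot(a\otimes e_2)-(c_j\otimes e_2)\odot(a\otimes e_1)$$
is a nonzero element of $\mathcal N\cap\mathcal T(S)$, a contradiction. Hence $C'=C$, and the constant terms give $\Psi'=\Psi$. ∎

## Appendix C: Proof of Theorem 3

Under (C1), spline regression with a Hölder-$d$ mean, bounded conditional variance and $K^2/n\to0$ has squared $L_2$ error $O_p(K/n+K^{-2d})$ (Huang, 1998). Hence $\|\widehat V-V\|_{L_2}^2=O_p(n^{-2d/(2d+1)})$. The covariance function of the fitted model is within $2\|\widehat V-V\|_{L_2}$ of $V$. It therefore suffices to find a constant $c$ such that, throughout $\Theta$,
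$$\min_O\|F'O-F\|_{L_2}+\|\Psi'-\Psi\|\le c\,\|V'-V\|_{L_2}. \tag{C.1}$$

Suppose that $(\beta_l,B_l,\Psi_l)$ violates (C.1) with $c=l$. The left side is bounded, so $V_l\to V$. By compactness and the proof of Theorem 2, after passing to a subsequence and reparametrizing, the triples converge uniformly to $(\beta,B,\Psi)$. Further changes of basis and rotations, tending to the identity, make $\int\beta_l\beta^{\mathrm T}=I$ and $B^{\mathrm T}B_l$ symmetric. Put
$$\delta_l=\|\beta_l-\beta\|_{L_2}+\|B_l-B\|+\|\Psi_l-\Psi\|.$$
Then $\delta_l>0$ and $\|V_l-V\|_{L_2}=o(\delta_l)$.

Divide the three differences by $\delta_l$. Along a subsequence, the finite-dimensional ones converge to $\dot B$ and $\dot\Psi$. Let $\dot{\mathcal M}$ be the derivative of $\mathcal M$ in the direction $\dot B$, and put $\dot\beta_l=(\beta_l-\beta)/\delta_l$. Expanding $V_l$ gives
$$\dot\Psi+\dot{\mathcal M}(\beta\beta^{\mathrm T})+\mathcal M(\beta\odot\dot\beta_l)\to0\quad\text{in }L_2. \tag{C.2}$$
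Since $\mathcal M$ is injective and $\|\beta(t)\|$ is bounded below, $\dot\beta_l$ converges in $L_2$ to some $\dot\beta$. The norms of $\dot\beta$, $\dot B$ and $\dot\Psi$ sum to one.

By (C.2), $\beta\odot\dot\beta=P(\beta)$ for a matrix $P$ of even polynomials of degree at most two. For $\nu\ne\mu$, the polynomial
$$w_\mu^2P_{\nu\nu}(w)+w_\nu^2P_{\mu\mu}(w)-2w_\nu w_\mu P_{\nu\mu}(w)$$
vanishes on the curve, and so vanishes identically by (C3). Thus $P_{\nu\nu}=2w_\nu p_\nu$ for a linear form $p_\nu$, and $P_{\nu\mu}=w_\nu p_\mu+w_\mu p_\nu$. This gives $\dot\beta=L\beta$ for a constant matrix $L$. The normalization $\int\dot\beta\beta^{\mathrm T}=0$ forces $L=0$.

Now (C.2) and (C3) give $\dot\Psi=0$ and $\dot BB^{\mathrm T}+B\dot B^{\mathrm T}\in\mathcal N$. By Lemma B.1 the latter matrix is zero, so $\dot B=BW$ with $W$ skew-symmetric. Symmetry of $B^{\mathrm T}\dot B$ gives $B^{\mathrm T}BW+WB^{\mathrm T}B=0$. Since $B^{\mathrm T}B$ is positive definite, $W=0$. All three limits vanish, which is a contradiction. This proves (C.1). ∎
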